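# The Limits of Planning with Adaptive Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive lookahead lets policy iteration search deeply in some states and shallowly in the rest. On a chain, it beats every fixed horizon of the same per-iteration cost by a factor that grows with $1/(1-\gamma)$. We prove that no such gain holds in general. We construct a three-action MDP on which every allocation of a per-iteration budget, even one computed from the model and the optimal value, halves the error at most a constant factor faster than a fixed horizon is guaranteed to. More generally, for relative accuracy $\epsilon$, the budget of an $h_0$-step tree search buys an effective depth of only $O(h_0+\log\log(1/\epsilon))$. We then give a rule based on action gaps that attains this depth for small $\epsilon$. Lastly, we show that exact termination can take $S(A-1)/2$ iterations under any bound on the depth.

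## 1 Introduction

Policy Iteration (PI) (Howard 1960) evaluates a policy and then improves it greedily, which shrinks the error by the discount factor $\gamma$. Its $h$-step version, $h$-PI, shrinks the error by $\gamma^h$ (Efroni et al. 2018). The price is a search of depth $h$, at cost $c(h)$, in each of the $S$ states.

| Algorithm | Bound | #Iterations |
|---|---|---|
| $h_0$-PI (Efroni et al. 2018) | upper | $\lceil L/h_0\rceil$ |
| Any rule, on the chain of Rosenberg et al. (2023) | lower | $\Omega\big(L/(h_0+\log(2+L))\big)$ |
| Any rule (this paper) | lower | $\Omega\big(L/(h_0+\log\log\frac1\epsilon)\big)$ |
| Better of GLPI and $h_0$-PI (this paper) | upper | $O\big(1+L/(h_0+\log(1+L/\tau))\big)$ |

*Table 1: Iterations needed to reduce the error by a factor $\epsilon$, at tree-search cost $S\,c(h_0)$ per iteration. Here $\gamma^L=\epsilon$ and $\gamma^\tau=1-\gamma$.*

Rosenberg et al. (2023) proposed choosing the depth separately in each state. On a chain, they obtain the rate of $h$-PI at per-iteration cost $O(S+2^h)$ instead of $O(S2^h)$. For general MDPs they give two algorithms, TLPI and QLPI. Their guarantees depend on quantities observed during the run: the fraction $\theta^{(\kappa)}$ of deeply searched states, and the induced contraction $\kappa^{(\theta)}$. This leaves open which rate a given budget can guarantee. They also ask whether an adaptive horizon can always beat the best fixed one.

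Earlier lower bounds do not settle these questions. The exponential bounds of Fearnley (2010), Hollanders et al. (2012) and Zhong and Ye (2026) concern exact termination of one-step PI. Replacing each transition by a path of length $H$ makes such an instance resist depth $H$, but it also turns the discount per decision into $\gamma^H$. Chains bound the rate of first-order methods (Goyal and Grand-Clément 2023), but adaptive lookahead does well on chains.

We construct an MDP that resists every affordable search while its error decays almost as slowly as possible. Two of its ingredients are borrowed. Distracting a greedy state with a stream of small improvements is the idea of the deceleration lane of Friedmann (2009) and Fearnley (2010). Using an expander to erase a small set of deviations in each round comes from fault-tolerant computation (Pippenger 1985). The new step is to arrange these gadgets in a dyadic hierarchy in which each level supplies the distraction for the levels above it. This removes all dependence on $\gamma$ from the effective depth.

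Our contributions are as follows. First, we prove a lower bound on the trade-off between iteration count and per-iteration cost that holds for every allocation rule. Second, we give Gap-based Lookahead PI (GLPI), which shows that the bound is tight for small $\epsilon$. For constant $\epsilon$, a fixed horizon already matches it. Third, we determine the worst-case number of iterations to exact termination within a factor of four, for every depth $h\ge\tau$.

## 2 Preliminaries

We work with a discounted MDP with $S$ states, $A\ge 2$ actions, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Each state-action pair has at most $b$ successors. Logarithms are in base $2$.

The *gap* of an action is $g(s,a)=V^\star(s)-Q^\star(s,a)$. The *error* of a policy is $e^\pi=V^\star-V^\pi$, and it solves $e^\pi=g^\pi+\gamma P^\pi e^\pi$. In terms of errors, the optimal Bellman operator is
$$\mathcal Te(s)=\min_a\Big\{g(s,a)+\gamma\sum_{s'}P(s'|s,a)e(s')\Big\}.$$
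It satisfies
$$e^\pi\ge\mathcal Te^\pi\ge\mathcal T^2e^\pi\ge\dots\ge0,\qquad \|\mathcal T^he^\pi\|_\infty\le\gamma^h\|e^\pi\|_\infty. \tag{1}$$

We specify examples by their gaps. Any $g$ with values in $[0,1]$ and a zero in every state is the gap function of the rewards $r=1-g$. A state with fewer than $A$ listed actions repeats one of them. A state is *forced* if it has a single action, and a *sink* is an absorbing forced state.

### 2.1 Lookahead Rules

Given a policy $\pi$, the *score* of action $a$ at depth $h$ is
$$V^\star(s)-Q_h^\pi(s,a)=g(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\mathcal T^{h-1}e^\pi(s'),$$
where $Q_h^\pi$ is the $h$-step lookahead value. An $h$-step improvement selects an action of least score.

We charge $c(h)$ for one such improvement. We assume that $c$ is positive and nondecreasing, and that $c(2h)\ge8c(h)$ for $h\ge3$. This covers the tree-search costs $R^h$ with $R\ge2$. It also covers $h^3$, the order of the cost of dynamic programming on a planar grid.

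**Definition 2.1.** In iteration $t$, a *lookahead rule* picks a depth $h_t(s)\ge1$ for every state, and lets $\pi_{t+1}(s)$ be an action of least score at that depth with respect to $\pi_t$. Depths and tie-breaking may depend arbitrarily on the MDP and the history. The rule has *budget* $B$ if $\sum_s c(h_t(s))\le BS$ for every $t$.

The algorithms $h$-PI, TLPI and QLPI (with $\theta_1=1$) are lookahead rules. We write $e_t=e^{\pi_t}$ and $\Delta_t=\|e_t\|_\infty$, and say that a rule *reaches accuracy* $\epsilon$ once $\Delta_t\le\epsilon\Delta_0$. Throughout,
$$L=\frac{\log\epsilon}{\log\gamma},\qquad \tau=\frac{\log(1-\gamma)}{\log\gamma}.$$
By Lemma 2 and Theorem 3 of Efroni et al. (2018), $h$-PI reaches accuracy $\epsilon$ within $\lceil L/h\rceil$ iterations and an optimal policy within $S(A-1)\lceil\tau/h\rceil$.

## 3 Motivating Example

We start from the chain of Rosenberg et al. (2023), perturbed to remove ties.

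**Example 3.1 (Chain MDP).** Let $n=\lceil L\rceil$ and choose $\lambda\in(0,\gamma)$ with $\lambda^{n-1}>\epsilon$. The states are $x_1,\dots,x_n$ and a sink $x_0$. In $x_i$, action *go* has gap $0$ and leads to $x_{i-1}$. Action *pay* has gap $\lambda^{i-1}$ and leads to the sink. Initially all states pay, so $\Delta_0=1$.

**Proposition 3.2.** On the chain, a rule with depths at most $H$ needs at least $L/H$ iterations to reach accuracy $\epsilon$.

*Proof.* Under any policy, the states of zero error form a prefix $x_0,\dots,x_f$, and $e(x_i)\ge\lambda^{i-1}$ for $i>f$. By induction on $j$, we have $\mathcal T^je(x_i)\ge\lambda^{i-1}$ for $i>f+j$. So for $i>f+H$ the score of *go* is at least $\gamma\lambda^{i-2}>\lambda^{i-1}$, and $x_i$ pays. Hence $f$ grows by at most $H$ per iteration. The error exceeds $\epsilon$ until $f=n$. ∎

This bound weakens as $L$ grows, because the whole budget can be spent at the front of the chain. With a constant budget, the allocation of Rosenberg et al. gains a factor of order $\log L$ for tree-search costs, and of order $L^{1/4}$ for $c(h)=h^3$.

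To prevent this, we use a *crowd*: a large set of states with three actions. The optimal action, *mix*, returns to the crowd along an expander after about $d$ steps. The other two actions are costly *exits*. If the whole crowd mixes, its error is zero.

A shallow search sees only one round of mixing, which improves the error by about $\gamma^d$. It therefore prefers an exit that has just improved by about $\gamma^{2d}$. If the exits improve in turn, shallow states keep alternating between them. A few deeply searched states do mix, but the expander soon carries them to states that exit. Progress thus requires a deep search in a constant fraction of the crowd at once.

The exits must be improved by a slow and steady clock. A plain chain will not serve, because the rule can speed it up. A chain with long paths between its states loses too much of its error at each step. We will instead build the clock from smaller crowds.

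## 4 Adaptive Lookahead on a Budget

This section proves the lower bound and then shows how closely it can be attained.

### 4.1 A Horizon-Free Lower Bound

**Theorem 4.1.** Let $\gamma\in(0,1)$, $\epsilon\in(0,1/2]$ and $B\ge c(1)$. Put $M=\lceil\log(1/\epsilon)\rceil$, and let $D$ be the least integer with
$$D\ge54\quad\text{and}\quad c(D)\ge2^{18}BMD.$$
There is an MDP with $A=3$, $b=2$ and $S\le3M/(1-\gamma)^2$, together with an initial policy, on which every lookahead rule with budget $B$ needs at least
$$\frac{L}{2^{17}D}$$
iterations to reach accuracy $\epsilon$.

The depth $D$ depends on neither $\gamma$ nor $S$. For $c(h)=h^3$ it is $O(\sqrt{BM})$. For $c(h)=R^h$ and $B=c(h_0)$,
$$D\le D':=2(h_0+\lceil\log M\rceil)+54, \tag{2}$$
since $c(D')/B\ge2^{D'/2}\,2^{D'/2-h_0}\ge D'\cdot2^{27}M$.

*Proof sketch.* We build *tick* states $x_1,\dots,x_N$ such that, under every rule, $x_i$ has a known error $w_i$ before time $i$ and zero error from then on.

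Tick $i$ has level $k$ if $2^k$ is the largest power of two dividing $i$, up to a top level $J$. It is held back by a crowd of $4^k$ states. This crowd sleeps until time $i-2^k$, is distracted by the ticks in between, and finishes at time $i-1$.

A crowd $j$ levels below the top is small, so it needs a longer delay, about $D2^{2j/3}$. But it is active for only a $2^{-j}$ fraction of the time. The fraction of the error lost at this level is $O(2^{-j/6})$, which is summable. Hence $w_i$ loses only a constant factor in $\Theta(1/(D(1-\gamma)))$ iterations. The full proof is in Appendix A.1. ∎

To compare with the chain, take $\epsilon=1/2$ and tree-search costs. Every rule with the budget of $h_0$-PI needs $\Omega(L/h_0)$ iterations, and $h_0$-PI never needs more than $\lceil L/h_0\rceil$. Equivalently, when $\gamma^h\ge1/2$, guaranteeing the rate $\gamma^h$ costs $S\cdot2^{\Omega(h)}$ per iteration, against $S+2^{O(h)}$ on the chain. No choice of thresholds, quantiles or value approximation in TLPI or QLPI avoids this.

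### 4.2 Gap-based Lookahead Policy Iteration

We next show that the $\log\log(1/\epsilon)$ term is necessary. In this subsection $c(h)=R^h$ with $R=Ab$, the number of leaves of a full search tree.

GLPI searches deeply only in states that have a gap comparable to the current error. It uses the exact gaps, so it is a benchmark for what allocation can achieve. The window of gaps comes from the action-elimination arguments of Ye (2011), Hansen et al. (2013) and Scherrer (2016). Reusing the inner nodes of a search, with depths that decrease along the plan, follows Efroni et al. (2019, 2020).

> **Algorithm 1: GLPI.** Input: a depth $h$ and a batch size $m$.
>
> Until the policy $\pi$ is optimal, run the following *round*.
>
> 1. Let $\Delta=\|e^\pi\|_\infty$. Let $C$ be the set of states that have an action with $(1-\gamma)\gamma^h\Delta<g(s,a)\le\Delta$.
> 2. Split $C$ into $\lceil|C|/m\rceil$ batches of size at most $m$.
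> 3. For each batch, perform one iteration:
>    - Let $Y_h$ be the batch.
>    - For $\ell=h,\dots,2$, give depth $\ell$ to the states of $Y_\ell$ and select their actions. Let $Y_{\ell-1}$ consist of the successors of these actions that have no depth yet.
>    - Give depth $1$ to all remaining states, update $\pi$ and evaluate it.

**Theorem 4.2.** Let $K=S(A-1)(1+\lceil\tau/h\rceil)$. GLPI finds an optimal policy within $K$ iterations, and reaches accuracy $\epsilon$ within $\lceil L/h\rceil+K/m$ iterations. Each iteration costs at most $S\,c(1)+2m\,c(h)$.

*Proof sketch.* The decreasing depths make each update monotone, and each round shrinks the error by $\gamma^h$. A given gap therefore lies in the window for at most $1+\lceil\tau/h\rceil$ rounds. See Appendix A.2. ∎

With $m=1$, a single deep search per iteration preserves the termination bound of $h$-PI within a factor of two, on every MDP. Choosing $h$ and $m$ to fit a budget gives the following.

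**Corollary 4.3.** Fix $A\ge3$ and $b\ge2$. Let $h_0\ge2$, $\gamma\ge1/2$ and $\epsilon\le1/2$. Let $N^\star$ be the number of iterations that the best rule with budget $c(h_0)$ needs to reach accuracy $\epsilon$, in the worst case over MDPs and initial policies. Then
$$\Omega\!\left(1+\frac{L}{h_0+\log\log(1/\epsilon)}\right)\le N^\star\le O\!\left(1+\frac{L}{h_0+\log(1+L/\tau)}\right).$$
The two bounds match when $\epsilon$ is constant, and also when $\log\frac1\epsilon\ge\log^2\frac1{1-\gamma}$.

The proof is in Appendix A.3.

## 5 Exact Termination

The bound $K$ stops improving at $h=\tau$. This cannot be avoided, whatever the budget.

**Theorem 5.1.** Let $\gamma\in(0,1)$, $A\ge2$ and $H\ge1$, and let $S\ge4$ be a power of two. There is an MDP with $S$ states, $A$ actions and $b=2$, together with an initial policy, on which every rule with depths at most $H$ needs at least $S(A-1)/2$ iterations to find an optimal policy.

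*Proof sketch.* We place the gaps on scales so far apart that $H$ steps of lookahead cannot cross more than one of them. See Appendix A.4. ∎

For $H\ge\tau$, Theorem 4.2 matches this within a factor of four. Rosenberg et al. state the iteration bound of TLPI as $\lceil S(A-1)\tau/(h^{(\kappa)}-1)\rceil$, which equals $1$ for a large depth $h^{(\kappa)}$. Theorem 5.1 shows that this form cannot hold. The factor $S(A-1)$ must stay outside the ceiling, as in Efroni et al. (2018).

## 6 Discussion

We have answered the question of Rosenberg et al. for worst-case rates under a per-iteration tree-search budget. At any fixed accuracy, a fixed horizon is optimal up to a constant factor. As $\epsilon\to0$ with the budget and discount fixed, adaptivity wins by a factor of order $\log\log(1/\epsilon)$. At intermediate accuracies, such as $\epsilon=1-\gamma$, the bounds of Corollary 4.3 do not match.

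The lower bound uses two features of TLPI and QLPI. Every state is improved in every iteration, and the cost is bounded per iteration. A budget averaged over windows of $w$ iterations is covered by replacing $B$ with $wB$. The theorem does not cover rules that freeze actions, and it gives no horizon-free bound for rules that save their budget over the whole run.

Our constants are large and not optimized, so the theorem limits general guarantees and does not predict behavior at practical depths. The construction also relies on stochastic transitions. Whether a deterministic MDP can be equally hard is open.

## References

- Efroni, Y.; Dalal, G.; Scherrer, B.; Mannor, S. 2018. Beyond the one-step greedy approach in reinforcement learning. *ICML*.
- Efroni, Y.; Dalal, G.; Scherrer, B.; Mannor, S. 2019. How to combine tree-search methods in reinforcement learning. *AAAI*.
- Efroni, Y.; Ghavamzadeh, M.; Mannor, S. 2020. Online planning with lookahead policies. *NeurIPS*.
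- Fearnley, J. 2010. Exponential lower bounds for policy iteration. *ICALP*.
- Friedmann, O. 2009. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*.
- Gabber, O.; Galil, Z. 1981. Explicit constructions of linear-sized superconcentrators. *JCSS* 22(3).
- Goyal, V.; Grand-Clément, J. 2023. A first-order approach to accelerated value iteration. *Operations Research* 71(2).
- Hansen, T. D.; Miltersen, P. B.; Zwick, U. 2013. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *JACM* 60(1).
- Hollanders, R.; Delvenne, J.-C.; Jungers, R. 2012. The complexity of policy iteration is exponential for discounted Markov decision processes. *CDC*.
- Hoory, S.; Linial, N.; Wigderson, A. 2006. Expander graphs and their applications. *Bull. AMS* 43(4).
- Howard, R. 1960. *Dynamic Programming and Markov Processes*. MIT Press.
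- Pippenger, N. 1985. On networks of noisy gates. *FOCS*.
- Rosenberg, A.; Hallak, A.; Mannor, S.; Chechik, G.; Dalal, G. 2023. Planning and learning with adaptive lookahead. *AAAI*. arXiv:2201.12403.
- Scherrer, B. 2016. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.* 41(3).
- Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36(4).
- Zhong, H.; Ye, Y. 2026. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147.

## A Proofs

### A.1 Proof of Theorem 4.1

Note that $L\le M/(1-\gamma)$. Suppose first that $2^{16}D(1-\gamma)>1$. The chain has $S\le L+2$ states, which is at most both $3M/(1-\gamma)^2$ and $2^{17}MD$. Then $BS<c(D)$, so all depths are below $D$, and Proposition 3.2 proves the theorem.

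Otherwise, let $J\ge0$ be the largest integer with $2^{16}D(1-\gamma)2^J\le1$, and put $N=M2^J$. Then $N\ge L/(2^{17}D)$. We construct an MDP on which every rule needs $N$ iterations.

**Parameters.** For $0\le k\le J$ and $j=J-k$, define
$$d_k=D\,2^{\lceil2j/3\rceil},\qquad \delta_k=2^{-6-j/6},\qquad q_k=2^{-k-2}\delta_k,\qquad \beta_k=(1-q_k)\gamma^{d_k+1}.$$
Let $H=d_0$ and $\alpha=\gamma^{H+1}$. Since $d_k+1\le2D\,2^{2j/3}$,
$$(d_k+1)(1-\gamma)\le2^{-15-j/3-k}=q_k\delta_k/2.$$
Together with $\delta_0\le\delta_k$ and $\sum_{j\ge0}2^{-j/6}<10$, this gives
$$\alpha\ge1-\delta_k/2,\qquad 1-\beta_k\le q_k(1+\delta_k/2)\le2q_k,\qquad 3\sum_k\delta_k\le1/2. \tag{3}$$

For $1\le i\le N$, the *level* $k(i)$ is the largest $k\le J$ such that $2^k$ divides $i$. The *parent* of $i$ is $p(i)=i-2^{k(i)}$. Set
$$w_0=1,\qquad w_i=(1-3\delta_{k(i)})\,w_{p(i)}.$$
If $p(i)\le\ell<i$, then repeatedly taking parents leads from $\ell$ to $p(i)$ and uses each level at most once. By (3),
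$$w_\ell\ge w_{p(i)}/2\qquad\text{for }p(i)\le\ell<i. \tag{4}$$
Also, since $M\le2\log(1/\epsilon)$ and $(61/64)^2>1/2$,
$$w_N=(61/64)^M>\epsilon. \tag{5}$$

**Wires and mixers.** Suppose that the first $d$ states on every trajectory from $v$ are forced, and that the next state has law $\nu$. No choice is made in these $d$ steps, so for every policy,
$$\mathcal T^{n}e^\pi(v)=e^\pi(v)=\gamma^d\sum_s\nu(s)e^\pi(s)\qquad\text{for }0\le n\le d. \tag{6}$$

A *wire to $\nu$* is such a gadget with $d=H$. If $\nu$ is supported on at most $4^k$ states, we build it from a path followed by a binary tree with $2k$ levels. This is possible because $2J\le H$, and it uses at most $H+4^k$ states.

We use the theorem of Gabber and Galil (1981), in the form given by Hoory et al. (2006, Theorem 8.2). For every $n\ge1$ there is an undirected $8$-regular multigraph on $n^2$ vertices whose random-walk matrix $G$ has operator norm at most $5\sqrt2/8$ on functions of mean zero.

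Take $n=2^k$ and $W=G^{18}$. Write $\bar f$ for the mean of $f$ and $\|f\|$ for its root mean square. Since $(25/32)^9<1/8$,
$$\|Wf\|\le|\bar f|+\|f\|/8. \tag{7}$$

A *mixer* for a set $X$ of $4^k$ states has one entrance for each $u\in X$. From that entrance it reaches $X$, with law $W(u,\cdot)$, after exactly $d_k$ forced states. It consists of a path of $d_k-54$ states for each $u$, followed by $18$ layers. Each layer performs one step of $G$, using a three-level binary tree of seven states per vertex. The mixer has $(d_k+72)4^k$ states.

**The MDP.** There is a sink $x_0$ and a tick $x_i$ for each $1\le i\le N$. Fix $i$ and abbreviate $k=k(i)$, $p=p(i)$, $\delta=\delta_k$, $q=q_k$ and $\beta=\beta_k$.

If $k\ge1$, we add a crowd $X_i$ of $4^k$ states and a mixer for it. In this case $i$ and $p$ are even. For $p-1\le t\le i-2$, define
$$y(t)=w_p\big(1-\delta-4q(t-p+1)\big).$$
This function is strictly decreasing, and $(1-2\delta)w_p<y(t)\le(1-\delta)w_p$.

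For $a\in\{0,1\}$ and any integer $t$, let $t_a$ be the least integer of parity $a$ that is at least $\max(t,p-1)$. Define
$$z^a(t)=y\big(\min(t_a,i-2)\big).$$
This will be the score of exit $a$ at time $t$. To realize it, let
$$\nu^a(x_\ell)=\frac{z^a(\ell-1)-z^a(\ell)}{\alpha w_\ell}\qquad\text{for }p\le\ell\le i-2.$$
The numerators are nonnegative and sum to less than $\delta w_p$. By (3) and (4), the total mass is at most $4\delta<1$. We add the remaining mass to the sink.

The actions are as follows. All states of $X_i$ share the same three wires.

| State | Action | Gap | Transition |
|---|---|---|---|
| $x_i$ | pay | $w_i$ | to the sink |
| $x_i$ with $k=0$ | go | $0$ | into a wire to $x_{i-1}$ |
| $x_i$ with $k\ge1$ | go | $0$ | into a wire to the uniform law on $X_i$ |
| $u\in X_i$ | mix | $0$ | with probability $q$ into a wire to $x_p$; otherwise into the mixer entrance of $u$ |
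| $u\in X_i$ | exit $a\in\{0,1\}$ | $y(i-2)$ | into a wire to $\nu^a$ |

Every action has at most two successors. Under $\pi_0$, all ticks pay and all crowd states take exit $0$.

**Bounding the number of deep searches.** We have $H\le4^kd_k$. An index of level $k$ therefore contributes at most
$$1+4^k+(d_k+72)4^k+4(H+4^k)\le7d_k4^k$$
states. At most $M2^j$ indices have level $J-j$. Hence
$$S\le1+14MD\,4^J\sum_{j\ge0}2^{-j/3}\le2^7MD\,4^J\le\frac{M}{(1-\gamma)^2}.$$

The assumption on $c$ gives $c(d_k)\ge4^{J-k}c(D)$. So in each iteration,
$$\#\{s:h_t(s)\ge d_k\}\le\frac{BS}{c(d_k)}\le2^{-11}4^k. \tag{8}$$
Taking $k=0$ shows that all depths are below $H$. Thus (6) applies to every wire in every search.

**The invariant.** We prove the following for every rule and every $t\ge0$.

- **(I1)** Under $\pi_t$, tick $x_i$ pays if $i>t$ and goes if $i\le t$.
- **(I2)** Under $\pi_t$, each crowd $X_i$ satisfies the following.
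  - If $t\le p$, all its states take exit $0$.
  - If $p\le t\le i-2$, at most a $1/64$ fraction mix, and the rest take exit $t\bmod2$.
  - If $t\ge i-1$, all its states mix.

At $t=p$, the first clause of (I2) implies the second. Both statements hold at $t=0$. Assume that they hold at time $t$.

The ticks with $i\le t$ and the crowds with $i-1\le t$ use actions of gap zero. Through wires and mixers, these actions lead only to one another and to the sink. All these states therefore have zero error, and
$$e_t(x_\ell)=w_\ell\,\mathbf 1[\ell>t]\qquad\text{for }0\le\ell\le N. \tag{9}$$

By (6) and (9), at every affordable depth the score of exit $a$ in $X_i$ is
$$y(i-2)+\sum_{\ell=p}^{i-2}\big(z^a(\ell-1)-z^a(\ell)\big)\mathbf 1[\ell>t]=z^a(t).$$
This is also the error of a state that takes exit $a$ under $\pi_t$. At depths up to $d_k$, the score of mixing in $u$ is
$$\beta\,(We_t)(u)+q\alpha\,e_t(x_p). \tag{10}$$
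By (1), its score at larger depths is at most (10). We now verify (I2) at time $t+1$ in three cases.

*Sleeping crowds: $t<p$.* The exits score $y(p)$ and $y(p-1)>y(p)$, and $e_t=y(p)$ on $X_i$. By (3),
$$(1-\beta)y(p)<q(1+\delta/2)(1-\delta)w_p\le q\alpha w_p.$$
So (10) exceeds $y(p)$, and exit $0$ is the unique best action at depth one.

Suppose that $\mathcal T^ne_t=e_t$ on $X_i$ and its mixer, for some $n<H$. By (6), the same equality holds at the wire entrances. The scores at depth $n+1$ then equal those at depth one, so the equality extends to $n+1$. By induction, all states of $X_i$ choose exit $0$ at every affordable depth.

*Active crowds: $p\le t\le i-2$.* Now $e_t(x_p)=0$, and the states that exit have error $y(t)$. Let $Z\subseteq X_i$ be the set of mixing states, and write $e_t=y(t)(1-f)$ on $X_i$. The evaluation equations read
$$f=\mathbf 1_Z\cdot(1-\beta+\beta Wf).$$
Iterating this equation shows that $f\ge0$.

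The function $f$ is supported on at most a $1/64$ fraction of $X_i$. By Cauchy–Schwarz $\bar f\le\|f\|/8$, so (7) gives $\|Wf\|\le\|f\|/4$. Hence $\|f\|\le2q/8+\|f\|/4$, and
$$\bar f\le\|f\|\le q/3,\qquad\|Wf\|\le q/12. \tag{11}$$

Suppose that $t\le i-3$. The strictly better exit is $(t+1)\bmod2$, with score $y(t+1)\le(1-4q)y(t)$. Every state that exits chooses it. At depths below $d_k$, mixing in $u$ scores
$$\beta y(t)\big(1-Wf(u)\big)\ge y(t)\big(1-2q-Wf(u)\big).$$
So a state with such a depth can mix only if $Wf(u)\ge2q$. By (11) and Markov's inequality, this holds for at most a $1/576$ fraction of $X_i$. Adding the deeper states counted in (8), the new mixing fraction is at most $1/576+2^{-11}<1/64$.

Suppose instead that $t=i-2$. Both exits score $y(t)$. Since $f\ge0$, mixing scores at most $\beta y(t)<y(t)$ at every depth. So all states mix at time $i-1$.

*Finished crowds: $t\ge i-1$.* Mixing scores zero and both exits have positive scores, so all states keep mixing.

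It remains to verify (I1) at time $t+1$. In $x_i$, paying scores $w_i$. If $t\ge i-1$, then *go* scores zero and is chosen.

Let $t\le i-2$. If $k=0$, then *go* scores $\alpha w_{i-1}>w_i$. If $k\ge1$, it scores $\alpha$ times the mean error of $X_i$, which is sleeping or active. By (3) and (11), this is greater than
$$(1-\delta/2)(1-q/3)(1-2\delta)\,w_p\ge(1-3\delta)\,w_p=w_i.$$
In both cases $x_i$ pays. This completes the induction.

**Bounding the number of iterations.** At time $0$, all ticks and crowd states have error at most $1$. So do the forced states, and thus $\Delta_0\le1$. For $t<N$, equations (9) and (5) give $\Delta_t\ge w_N>\epsilon\ge\epsilon\Delta_0$. ∎

### A.2 Proof of Theorem 4.2

**Monotonicity.** Consider one iteration, with error $e$, depths $h(s)$ and new policy $\pi'$. Put $U(s)=\mathcal T^{h(s)}e(s)$. Every successor $s'$ of $(s,\pi'(s))$ has $h(s')\ge h(s)-1$. By (1), $\mathcal T^{h(s)-1}e(s')\ge U(s')$, and so
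$$U\ge g^{\pi'}+\gamma P^{\pi'}U.$$
Iterating gives $e^{\pi'}\le U\le e$. In particular, the states of the batch end with error at most $\gamma^h\|e\|_\infty$.

**Contraction in a round.** Let $\Delta$ and $\Delta'$ be the largest errors before and after a round. By monotonicity, all states of $C$ end the round with error at most $\gamma^h\Delta$.

Suppose that $\Delta'$ is attained outside $C$. The action used there has gap at most $\Delta'\le\Delta$. By the definition of $C$, this gap is then at most $(1-\gamma)\gamma^h\Delta$. Thus $\Delta'\le(1-\gamma)\gamma^h\Delta+\gamma\Delta'$. In either case, $\Delta'\le\gamma^h\Delta$.

**Bounding the number of iterations.** Suppose that a gap $g>0$ lies in the window in $n$ rounds, and that the first of them starts with error $\Delta$. Then
$$\gamma^{\tau+h}\Delta<g\le\gamma^{h(n-1)}\Delta,$$
so $n\le1+\lceil\tau/h\rceil$. At most $S(A-1)$ actions have a positive gap. The sizes $|C|$ of all rounds therefore sum to at most $K$.

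A policy with error $\Delta>0$ uses a gap in $[(1-\gamma)\Delta,\Delta]$, so $C$ is never empty. Each iteration handles at least one member of $C$, which gives termination within $K$ iterations. Accuracy $\epsilon$ is reached after $\lceil L/h\rceil$ rounds, and these contain at most $\lceil L/h\rceil+K/m$ iterations.

**Bounding the cost.** We have $|Y_\ell|\le mb^{h-\ell}$. The states with depth at least two thus cost at most
$$\sum_{\ell=2}^hmb^{h-\ell}R^\ell=mR^h\sum_{\ell=2}^hA^{\ell-h}\le2m\,c(h).$$
The others cost at most $S\,c(1)$. ∎

### A.3 Proof of Corollary 4.3

The lower bound follows from Theorem 4.1, inequality (2) and $N^\star\ge1$.

For the upper bound, $h_0$-PI gives $N^\star\le\lceil L/h_0\rceil$. This suffices if $L/\tau<6AR^2$. Otherwise, let $h\ge1$ be the largest integer with $6AR^{2h}\le L/\tau$, so that $h=\Omega(\log(1+L/\tau))$. Since $\tau\ge1$, we have $K\le3SA\tau$ at every depth.

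If $S\ge R^h$, run GLPI with depth $h$ and $m=\lfloor S/R^h\rfloor$. An iteration costs at most $SR+2S\le S\,c(h_0)$, and $K/m\le6AR^h\tau\le L/h$.

If $S<R^h$, run plain PI, which is GLPI with depth one. It terminates within $3SA\tau\le L/h$ iterations.

Altogether $N^\star\le1+\min(L/h_0,\,2L/h)$, as claimed. Finally, $\log\frac1\epsilon\ge\log^2\frac1{1-\gamma}$ implies $L/\tau\ge\sqrt{\log(1/\epsilon)}$, so the bounds match in that range. ∎

### A.4 Proof of Theorem 5.1

**The MDP.** Let $n=S/2=2^\ell$. The states are a sink, decision states $s_0,\dots,s_{n-1}$, and a binary tree of $n-1$ forced states. From its root $o$, the tree reaches a uniformly random decision state in $\ell$ steps. Put
$$\eta=\frac{\gamma^{2\ell+H}}{nA^H},\qquad \xi=\frac{\gamma\eta}{2A}.$$

In $s_i$, action $a\in\{1,\dots,A\}$ leads to $o$ with probability $a/A$, and otherwise to the sink. Action $A$ has gap zero. An action $a<A$ has *index* $k=i(A-1)+a$ and gap $\xi^k$. Each index in $\{1,\dots,n(A-1)\}$ occurs exactly once. The initial policy takes action $1$ everywhere.

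**Bounding the number of iterations.** Suppose that the smallest index used by the current policy is $k<n(A-1)$. Then $e(o)\ge\gamma^\ell\xi^k/n$.

Every state other than the sink reaches $o$ within $\ell+1$ steps with probability at least $1/A$. Its error is therefore at least $\gamma^{\ell+1}e(o)/A$. Every action in such a state avoids the sink with probability at least $1/A$. So one application of $\mathcal T$ retains at least a $\gamma/A$ fraction of the least error outside the sink. Consequently, for every $h\le H$,
$$Y:=\mathcal T^{h-1}e(o)\ge\eta\xi^k.$$

Let $a$ be the action with index $k+1$, and let $h$ be the depth of its state. The score of $a$ is $\xi^{k+1}+\gamma aY/A$. Every higher action in that state scores at least $\gamma(a+1)Y/A$, which is larger because $\xi^{k+1}<\gamma Y/A$. The next policy thus uses an index of at most $k+1$.

The smallest index starts at $1$ and grows by at most one per iteration. Hence $\pi_t$ is suboptimal for all $t<n(A-1)=S(A-1)/2$. ∎
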